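# Seam Voting: When Is a Local Vote Topological?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local topological voting merges segmentation masks by holding an election in a window around each pixel. We ask whether any such rule can return the true topology when, in each window, a majority of the masks are correct up to a deformation of size $r$. The majority may change from window to window, and the object may be much thinner than $r$. We give a rule that does so for every planar polygonal ground truth whose boundary is sparse at a scale $w\gg r$ and has no two small, nearly coincident curves. The rule has radius $12w$, whatever the size of the image. For three or more masks, this radius is optimal up to a constant factor among symmetric rules that respect local majorities. Without sparsity, no finite radius suffices for such rules, even if all the masks are discs within three pixels of the truth. The output of our rule need not be a union of the original pixels, and we make no claim about its running time.

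## 1. Introduction

Voting helps in image segmentation because different segmentors make their mistakes in different places. Nguyen and Le [1] proposed a family of voting methods indexed by a radius $s$. Each pixel takes its value from the mask that has the least total Jaccard distance to the others in the window of radius $s$ around that pixel. For $s=0$ this is pixel-wise majority, which corrects scattered mistakes but can erase a thin vessel that everybody has drawn. For $s=\infty$ it selects one input mask. This preserves any topology shared by all the masks, but it is of no help when each mask is wrong somewhere. The authors suggest that each problem has a best radius between these extremes.

In this paper we ask: *can a local vote recover the true topology, and how large must its window be?*

Several lines of work come close to this question. Topology-preserving STAPLE [2] uses prior information on the topology of the anatomy. Sliding-window fusion is studied in [3], and the difficulty of choosing its window is noted in [4]. Homotopic medians of trajectories [5] and averages of mutually compatible Jordan curves [6] combine entire curves. Reconstruction theorems [7,8,9] recover topology from Hausdorff-close data, but require the noise to be smaller than a feature size of the object. We make a different assumption on the noise, namely deformation by a majority and arbitrary corruption by a minority, and we need no lower bound on the widths of strands or of the gaps between them. On the negative side, there are impossibility theorems for local perceptrons [10], for continuous aggregation [11], and for aggregation carried out one item at a time [12,13]. We know of no earlier topological guarantee or lower bound for windowed voting under deformations larger than the features.

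In Section 2 we define a rule, which we call *seam voting*, and state the results. For sparse planar masks without small, nearly coincident boundary curves, it recovers the truth up to a homeomorphism of the plane. The best radius has the order of the scale at which the boundary becomes sparse. For independent segmentors that are locally correct with probability bounded away from, and above, one half, the number of masks needed is only logarithmic in the size of the image.

Sections 3 and 4 give three examples, which show that neither hypothesis on the truth can be dropped and that the result is specific to the plane. Section 5 proves the guarantee, and Section 6 concludes.

## 2. The Seam Voting Method

### 2.1. Masks and Deformations

A *mask* is a compact planar region bounded by finitely many disjoint Jordan curves. It is *polygonal* if these curves are polygons. A union of pixels is a polygonal mask once diagonal contacts are resolved by a slight thickening. We write $D(x,s)$ for a closed disc and $A^t$ for the closed $t$-neighborhood of a set $A$.

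We write $X\approx_\lambda Y$ *on* $W$ if there is an embedding $\varphi:W\to\mathbb R^2$ such that

$$|\varphi(x)-x|\le\lambda\quad\text{and}\quad x\in X\iff\varphi(x)\in Y\qquad(x\in W).$$

We then say that $\varphi$ *carries* $X$ to $Y$ with *displacement* at most $\lambda$. Given a true mask $T$, a mask $S$ is *$r$-correct on $W$* if $T\approx_r S$ on $W$.

If $W=D(x,s)$, Brouwer's theorem gives $\varphi(W)\supset D(x,s-\lambda)$. So these relations can be reversed and composed on slightly smaller discs, and displacements add. Away from the edge of $W$, the map $\varphi$ carries $\partial X$ to $\partial Y$, and $X$ agrees with $Y$ outside $(\partial X)^\lambda$.

### 2.2. Local Voting Rules

A voting rule assigns a subset of the plane to masks $S_1,\dots,S_n$. We call it a *fair rule of radius $s$* if:

(a) its value at $x$ depends only on $x$ and on the sets $S_i\cap D(x,s)$;

(b) it is unchanged by permutations of the masks;

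(c) whenever more than half of the masks coincide on $D(x,s)$, it agrees with them at $x$.

A fair rule of radius $s$ is also fair for every larger radius.

The local vote of [1] is fair on pixel masks, with Euclidean radius $2s+2$, if ties are broken without using the indices. Property (c) follows from the triangle inequality for the Jaccard distance.

However, that vote can break a long straight vessel. Let $S_1$ follow row 0 and $S_4$ follow row 6. Halfway along, let $S_2$ step from row 0 to row 2, and let $S_3$ step from row 4 to row 6. For every $s\ge6$, the vote marks row 0 far to the left and row 6 far to the right. It never marks row 3, so its output is disconnected.

### 2.3. Sparse Masks and Twins

Throughout, $\varepsilon>0$ is a sufficiently small absolute constant, and the parameters satisfy $w\ge r/\varepsilon$. A polygonal mask $T$ is *$w$-sparse* if every disc $W$ of radius $w$ satisfies

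$$\operatorname{area}\big(W\cap(\partial T)^r\big)+r\cdot\operatorname{length}(W\cap\partial T)\le\varepsilon w^2. \tag{1}$$

This condition concerns averages only. It allows arbitrarily thin vessels that run arbitrarily close to one another.

Two distinct boundary curves of $T$, both of diameter less than $w$, are *twins* if an embedding of displacement at most $12r$ maps the region enclosed by one onto the region enclosed by the other and carries $T$ to $T$. For example, a mask with a single boundary curve, such as a vessel tree, has no twins.

### 2.4. Seam Voting

The method elects one mask in each cell of a grid and sews the winners together. Joining patches along well-chosen seams is familiar from image quilting [14]. The difficulty here is that a small deformation between two winners is not unique, and a wrong one may connect each strand to its neighbor. We place the seams where this cannot change the topology.

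Put $\delta=1000r$ and $\rho=10\delta$. For a polygonal mask $X$ and a segment $I$, let

$$\mu_X(I)=\operatorname{length}\big(I\cap(\partial X)^{6\rho}\big)+\rho\,\#(I\cap\partial X).$$

A segment $e=[p,q]$ is *quiet* for $X$ if $\mu_X(I)\le|I|/1100$ for every subsegment $I$ with an end at $p$ or $q$.

Let $B$ be a closed disc with a diameter $[a,b]\subset e$. Denote by $\kappa_X(B,t)$ the least number of points of $\partial X$ on a path from $a$ to $b$ in $B^t$. It is nonincreasing in $t$. A *string of beads* for $X$ on $e$ is a finite family of such discs with the following properties.

- **(B1)** Any two beads are at distance at least $10\rho$.
- **(B2)** Every point of $e$ that is not interior to a bead is at distance more than $5\rho$ from $\partial X$. We call these points *neck points*.
- **(B3)** The radius of $B^{5\rho}$ is at most $1/100$ of the distance from its center to $\{p,q\}$.
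- **(B4)** $\kappa_X(B,0)=\kappa_X(B,\rho)$ for every bead $B$.

Color the squares of the lattice $w\mathbb Z^2$ like a chessboard, and let $c_f$ be the center of the square $f$. Seam voting consists of the following steps.

(i) *Leaders.* For each $f$, choose an input mask $M_f$ such that $M_f\approx_{2r}S_i$ on $D(c_f,6w)$ for more than half of the indices $i$. Only its restriction to $D(c_f,7w)$ is retained. If a majority of the masks coincide on that disc, choose their common restriction.

(ii) *Models.* For each black $f$, choose a $w$-sparse polygonal mask $X_f$ with $X_f\approx_{3r}M_f$ on $D(c_f,5w)$. It serves as the model for the four edges of $f$.

(iii) *Seams.* Put $V_z=D(wz,w/20)$ for $z\in\mathbb Z^2$. For adjacent $z,z'$, call $(p,q)\in V_z\times V_{z'}$ *good* if $[p,q]$ is quiet for the model of that edge. When $z$ has even coordinate sum, choose $v_z\in V_z$ that forms a good pair with more than $4/5$ of each neighboring $V_{z'}$, by area. When $z$ has odd sum, choose $v_z\in V_z$ that forms a good pair with its four chosen neighbors. The *seams* $[v_z,v_{z'}]$ divide the plane into quadrilateral *cells* $\Delta_f$.

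(iv) *Beads.* On each seam, choose a string of beads for its model.

(v) *Sewing.* For a bead $B$ between a white cell $f$ and a black cell $f'$, choose a homeomorphism $h_B$ of the plane that is the identity outside $B^{3\rho}$ and has displacement at most $360r$. On $B^{2\rho}$ it must carry $M_f$ to $M_{f'}$ with displacement at most $6r$. Choose the identity if it qualifies.

(vi) *Output.* For white $f$, let $H_f$ be the composition of the maps $h_B$ of its beads. For black $f$, let $H_f$ be the identity. Put $N_f=H_f(M_f)$ and return

$$F=\bigcup_f\,(N_f\cap\Delta_f).$$

Each choice is made by a fixed choice function of the data named in its step, without using the indices of the masks. If a choice needed at $x$ is impossible, $x$ is declared background. In all cases, a majority of masks that coincide on $D(x,12w)$ decides the value at $x$. By (i) and (v), this last convention changes nothing when all the choices exist.

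The value at $x$ involves only leaders with $|c_f-x|\le4w$. Hence seam voting is a fair rule of radius $12w$.

### 2.5. Main Results

**Theorem 1.** *Let $w\ge r/\varepsilon$, and let $T$ be a $w$-sparse polygonal mask without twins. Suppose that on every disc of radius $7w$, more than half of the masks $S_1,\dots,S_n$ are $r$-correct. Then the output $F$ of seam voting has the following properties:*

1. *$F$ agrees with $T$ outside $(\partial T)^{400r}$, and each of $\partial F$, $\partial T$ lies within $400r$ of the other.*
2. *$F=\psi(T)$ for a homeomorphism $\psi$ of the plane of displacement at most $2w$.*

In particular, $F$ has the same components, holes and nesting as $T$, even if no input mask does.

**Theorem 2.** *Let $n\ge3$ and $s\ge1$ be integers, and take any fair rule of radius $s$ on pixel masks. There are pixel masks $T,S_1,\dots,S_n$ such that:*

1. *$T$ is a topological disc of perimeter at most $6000s^2$;*
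2. *each $S_i$ is the image of $T$ under a homeomorphism of the plane of displacement at most $3$;*
3. *the output of the rule is not a topological disc.*

**Corollary 1.** *Let $n\ge3$. The infimum of the radii of fair rules that return a set homeomorphic to $T$ whenever the hypotheses of Theorem 1 hold lies between $\sqrt\varepsilon\,w/500$ and $12w$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, rescale so that $r=3$, and put $s=\lfloor\sqrt\varepsilon\,w/250\rfloor\ge\sqrt\varepsilon\,w/500$. The disc in Theorem 2 has no twins. If its perimeter is $\ell$, the left side of (1) is at most $9\ell+9\pi\le(250s)^2$, so it is $w$-sparse. □

**Corollary 2.** *Let $T$ be as in Theorem 1, and let $T$ and all the masks lie in an $N\times N$ square. Suppose that the masks are independent, and that on any given disc of radius $8w$ each is $r$-correct with probability at least $\frac12+\gamma$, where $\gamma>0$. Then the conclusions of Theorem 1 hold with probability at least $1-(N/w+16)^2e^{-2\gamma^2n}$.*

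**Proof.** Every disc of radius $7w$ that meets the square lies in one of at most $(N/w+16)^2$ discs of radius $8w$ centered on $w\mathbb Z^2$. On each of these, Hoeffding's inequality bounds the probability of having no correct majority by $e^{-2\gamma^2n}$. □

No rule that returns one of its inputs has a comparable guarantee. Take a thin $T$ and $M\asymp(N/w)^2$ background sites more than $17w$ apart. Let each segmentor add a speck to $T$ at each site independently with probability $1/4$. Corollary 2 applies with $\gamma=1/4$. Yet the probability that some input has the right topology is at most $n(3/4)^M$. Whole-image topological voting therefore needs exponentially many masks here, while seam voting needs $O(\log(N/w))$.

## 3. A Single Winding Vessel

We prove Theorem 2 by building three images out of three bundles of strands. A parity count shows that the rule fails on at least one of them.

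**Proof of Theorem 2.** Put $m=12s$. For $a\in\{0,1,2\}$, *bundle* $a$ consists of the $m$ vertical lanes

$$[40sa+2i,\;40sa+2i+1]\times[-5s,0],\qquad 0\le i<m.$$

Number its gaps $1,\dots,m-1$ from the left.

Fix a pair $a<b$. Let $x=c$ be the axis of symmetry between the two bundles, and put

$$\nu(x,y)=\max\big(|x-c|,\;y-\tfrac12\big),\qquad R=c-40sa.$$

Let $P$ be the union of the $m$ nested arches $\{y\ge-5s,\ R-2i-1\le\nu\le R-2i\}$. They join the lanes of bundle $a$ to those of bundle $b$ in reverse order. Gap $j$ of bundle $a$ continues into gap $m-j$ of bundle $b$.

*The masks.* To define $S^{(j)}$, first fill gap $j$ along its whole length. This merges two arches and leaves $m-1$ of them, an odd number. In each of the two bundles, number the resulting legs from the left. Join legs 1 and 2, legs 3 and 4, and so on, by single pixels in the bottom row, leaving the last leg free. Because the arches reverse the order, the result is one winding strip, which is a disc.

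For any $j,j'$, there is an increasing homeomorphism $\theta$ of $[0,\infty)$ with $|\theta(u)-u|\le2$ that matches, in order, the $\nu$-intervals of the arches of $S^{(j)}$ with those of $S^{(j')}$. Move each point from level $\nu$ to level $\theta(\nu)$, horizontally if $y\le\frac12$ and radially from $(c,\frac12)$ otherwise. This carries $S^{(j)}$ to $S^{(j')}$ with displacement at most $2\sqrt2$.

Take $T=S^{(1)}$. Since $R<52s$, each side of an arch has length at most $219s$. There are fewer than $24s$ sides, and the bottom row adds at most $200s$. This gives the bound on the perimeter.

*The voters.* If $n$ is odd, assign the gaps $2s,6s,10s$ to $\frac{n-1}2,1,\frac{n-1}2$ voters, respectively. If $n$ is even, assign the gaps $2s,4s,8s,10s$ to $\frac n2-1,1,1,\frac n2-1$ voters. Each gap is filled by fewer than half of the voters. The multiset of gaps is invariant under $j\mapsto m-j$.

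*The output.* Let $F_{ab}$ be the output of the rule, and put

$$Q_a=[40sa-2s,\;40sa+26s]\times[-7s,-2s].$$

The assigned gaps are at least $4s-1$ apart, so a window of radius $s$ meets at most one of them. If the window contains no joining pixel, a majority of the masks coincide with $P$ on it. Hence $F_{ab}=P$ outside $Q_a\cup Q_b$, and also near the boundaries of these boxes.

Windows centered in $Q_a$ see only bundle $a$. By the symmetry of the gaps, they see the same multiset of masks for both pairs that contain $a$. So the output in $Q_a$ is the same for both pairs. Let $n_a$ be its number of components.

Suppose that $F_{ab}$ is a disc. The top sides of $Q_a$ and $Q_b$ meet it in $2m$ disjoint crosscuts, which divide it into $2m+1$ pieces. Exactly $m$ of the pieces lie outside the boxes. Therefore

$$n_a+n_b=m+1,$$

which is odd. Two of $n_0,n_1,n_2$ have the same parity, so this cannot hold for all three pairs. □

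## 4. Dotted Lines and Vessels in Space

In this section, voters are assigned to well-separated positions as in Section 3, with fewer than half of them at each position.

*Twins.* Take the $12s+1$ pixels $[2i,2i+1]\times[0,1]$, $0\le i\le12s$, and let each voter omit the pixel with its assigned number. Every mask is a deformation, with displacement 2, of a row $T$ of $12s$ dots. By (c), a fair rule of radius $s$ returns all $12s+1$ dots. For $r=3$, the mask $T$ is $w$-sparse for all $w$ above a constant independent of $s$. So the condition on twins cannot be dropped.

*Dimension three.* Around a very large circle in $\mathbb R^3$, use coordinates $(\theta,z)$, with $z\in\mathbb C$ in the normal plane. Let $P$ consist of the two tubes $|z\pm1|\le\frac12$. Voter $i$ rotates the normal planes by an angle $\beta_i(\theta)$ that rises from $0$ to $\pi$ on a short arc at its assigned position. Its mask is a single solid torus and equals $P$ away from that arc.

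Rotation by $\beta_i-\beta_j$, tapered off away from the circle, carries one mask to another with bounded displacement. Yet a fair rule returns the disconnected set $P$ when the circle is large compared with the radius of the rule. The truth has a single boundary surface and lies in a tube of bounded width, so it is sparse at a scale independent of the circle. Thus Theorem 1 has no direct analogue in dimension three.

## 5. Why Does Seam Voting Work?

We use the Schoenflies theorem and one standard consequence of the classification of surfaces: a homeomorphism between the boundaries of two compact connected oriented planar surfaces that respects the induced orientations extends to the surfaces.

### 5.1. Three Lemmas

The first lemma is an elementary planar case of the deformation principle of Edwards and Kirby [15]. We include a proof for the sake of the constant.

**Lemma 1.** *Let $h$ be an embedding of displacement at most $\lambda$ of a closed disc $B$ of radius at least $100\lambda$. Then $h$ extends to a homeomorphism of the plane that has displacement at most $60\lambda$ and is the identity outside $B^{2\lambda}$.*

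**Proof.** The Jordan curve $h(\partial B)$ surrounds the center of $B$ and lies strictly inside the circle $\Sigma=\partial B^{2\lambda}$. Choose equally spaced points $y_j$ on $\Sigma$, with spacing between $20\lambda$ and $21\lambda$. From $y_j$, move radially inward to the first point $h(x_j)$ of $h(\partial B)$. The point $x_j$ is within $\lambda$ of this ray. Hence the $x_j$ have the same cyclic order as the $y_j$, and the arcs from $x_j$ to $y_j$ that are linear in polar coordinates are disjoint.

These arcs cut the annulus between $\partial B$ and $\Sigma$ into quadrilaterals. The radial segments do the same to the annulus between $h(\partial B)$ and $\Sigma$. Corresponding quadrilaterals have their boundaries in a common disc $D(y_j,30\lambda)$, and so they lie in that disc. Use $h$ on $B$, the identity on and outside $\Sigma$, and homeomorphisms between corresponding cuts. Extend over each quadrilateral by the Schoenflies theorem. □

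**Lemma 2.** *If the models exist, then the vertices in step (iii) exist.*

**Proof.** Fix an edge with model $X$. All its candidate segments lie in a disc $W_0$ of radius $0.55w$. Take a maximal $2r$-separated subset of $\partial X\cap W_0^{6\rho}$. By (1), it has at most $\varepsilon w^2/(\pi r^2)$ points. The discs of radius $7\rho$ around them cover $W_0\cap(\partial X)^{6\rho}$.

Now fix a direction. The integral of $\#(\ell\cap W_0\cap\partial X)$ over the lines $\ell$ in this direction is at most $\operatorname{length}(W_0\cap\partial X)$. Since $\rho/r$ is an absolute constant,

$$\int\mu_X(\ell\cap W_0)\,d\ell=O(\varepsilon w^2).$$

The Hardy–Littlewood inequality says that, for a finite measure $\mu$ on a line, the union of the intervals $I$ with $\mu(I)>\eta|I|$ has length at most $3\mu(\mathbb R)/\eta$. Apply it on each line with $\eta=1/1100$. For a fixed vector $v$, it shows that the points $p$ for which $(p,p+v)$ is a bad pair have area $O(\varepsilon w^2)$. Integrating over $v$, the fraction of bad pairs is $O(\varepsilon)$. We take $\varepsilon$ so small that this fraction is less than $1/25$.

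By Markov's inequality, each of the four edges at an even $z$ excludes less than $1/5$ of $V_z$. At an odd $z$, each of the four chosen neighbors excludes less than $1/5$ of $V_z$. In both cases a choice remains. □

The next proof is a variational form of the region-growing argument of Leighton and Rao [16].

**Lemma 3.** *A seam that is quiet for $X$ has a string of beads for $X$.*

**Proof.** Identify the seam with $[0,L]$, and let $Z$ be the set of its points within $5\rho$ of $\partial X$. A point of $Z$ in $[0,2\rho]$ would give $\mu_X([0,3\rho])\ge\rho$. So $Z$ misses $[0,2\rho]$, and likewise $[L-2\rho,L]$.

Call the intervals $[j\rho,(j+1)\rho]\subset[0,L]$ *units*, and mark those that meet $Z$. Marked units lie in $(\partial X)^{6\rho}$. Consider families of pairwise disjoint closed intervals, each a union of units, that cover all the marked units. Their endpoints lie outside $Z$. Give an interval $I$ the cost

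$$|I|+10\rho+10\rho\,\kappa_X(B_I,0),$$

where $B_I$ is the disc with diameter $I$. Choose a family of least total cost. Its discs satisfy (B2).

If two consecutive intervals were less than $10\rho$ apart, merging them would lower the cost, because their optimal paths can be joined along the gap without meeting $\partial X$. This proves (B1).

Compare $I=[a,b]$ with the maximal runs $I'$ of marked units inside it. Each run costs at most $11|I'|+10\rho\,\#(I'\cap\partial X)\le11\mu_X(I')$. Minimality and quietness give

$$|I|+10\rho\le11\mu_X(I)\le\tfrac1{100}\min(b,\,L-a).$$

If $z$ is the center of $I$, then $b\le2z$ and $L-a\le2(L-z)$. This proves (B3).

Finally, we may enlarge $I$ by one unit at each end. This adds $2\rho$ to its length, and the added units miss $\partial X$. If $\kappa_X(B_I,\rho)<\kappa_X(B_I,0)$, the last term of the cost would drop by at least $10\rho$, contradicting minimality. This proves (B4). □

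### 5.2. The Cells Fit Together

From now on we assume the hypotheses of Theorem 1.

**Proof of Theorem 1, statement 1.** We first check that all the choices exist. Two masks that are $r$-correct on $D(c_f,7w)$ are related by $\approx_{2r}$ on $D(c_f,6w)$. Hence a leader exists. Since two majorities intersect, every leader is related by $\approx_{2r}$ to some correct mask. So there is an embedding $\varphi_f$ of $D(c_f,5w)$, of displacement at most $3r$, that carries $T$ to $M_f$.

It follows that $T$ itself is an admissible model. Every model is related to $T$ by $\approx_{6r}$, in both directions, on $D(c_f,4w)$. Adjacent leaders are related by $\approx_{6r}$ on $D(c_f,3w)$. Lemmas 2, 3 and 1 now supply steps (iii), (iv) and (v).

Each seam makes an angle of less than $6^\circ$ with a coordinate axis. By (B3), its discs $B^{5\rho}$ lie inside the rhombus that has the seam as a diagonal and half-angle $1^\circ$ at its ends. Together with (B1), this shows that all the discs $B^{4\rho}$ are disjoint, and that each meets only the two cells along its own seam. Also, by (B2),

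$$\text{every neck point is at distance more than }4\rho\text{ from }\partial T. \tag{2}$$

The embedding $H_f\varphi_f$ carries $T$ to $N_f$ with displacement at most $363r$. Let $G_f$ be the union of $\partial\Delta_f$ and the beads on it, and let $U_f=\Delta_f\cup G_f$. We claim that

$$F=N_f\quad\text{on }U_f^{\rho+\delta}. \tag{3}$$

This is clear in the interior of $\Delta_f$. Any other point $x$ of $U_f^{\rho+\delta}$ is within $\rho+\delta$ of a bead $B$ or of a neck point. In the first case $x\in h_B(B^{2\rho})$, where the two adjacent masks $N_f$ and $N_{f'}$ agree by step (v). In the second case, (2) shows that $N_f$, and $N_{f'}$ for every cell containing $x$, agree with $T$ at $x$. This proves (3).

Thus, on a neighborhood of each cell, $F$ is a deformation of $T$ with displacement at most $363r$. Statement 1 follows. □

### 5.3. The Seams Preserve the Topology

Being a small deformation of $T$ near each cell does not by itself determine the topology. We will replace the local deformations by homeomorphisms that are the identity on the boundaries of suitable cells. The method of putting curves in minimal position and cutting along them is classical in surface topology [17].

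**Proof of Theorem 1, statement 2.** We proceed in five steps.

*Step 1: Making the output equal to $T$ near the seams.* For a bead $B$ with adjacent black cell $f$, Lemma 1 extends $\varphi_f^{-1}|_{B^{2\rho}}$ to a homeomorphism supported in $B^{3\rho}$. Let $k$ be the composition of these maps over all beads. It has displacement at most $180r$. Put $F'=k(F)$ and, for every cell, $g_f=kH_f\varphi_f$.

By (3), $g_f$ carries $T$ to $F'$ on $U_f^{\rho-\delta}$. Its displacement is at most $\delta$. On $B^\rho$, for each bead $B$ of $f$, its displacement is at most $3r+6r+3r=12r$. Moreover,

$$F'=T\quad\text{on }G_f^{\rho}. \tag{4}$$

Indeed, this holds on $B^\rho$ by (3) and the choice of $k$, and within $\rho$ of the neck points by (2).

*Step 2: Tightening the seams.* Let $B$ be a bead with diameter $[a,b]$ and model $X$. Transport a path from $a$ to $b$ by an embedding between $X$ and $T$ of displacement at most $6r$, and rejoin its ends to $a$ and $b$ by segments. By (B2) and (2), these segments add no crossings. Hence

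$$\kappa_T(B,6r)\le\kappa_X(B,0)=\kappa_X(B,\rho)\le\kappa_T(B,\rho-6r).$$

So $\kappa_T(B,t)$ has a constant value $m_B$ for $\delta\le t\le5\delta$.

Take an optimal path in $B^\delta$, prolong it along the seam to $\partial B^{2\delta}$, and extract a simple arc $\tau_B$. This is a crosscut of $B^{2\delta}$ containing at most $m_B$ points of $\partial T$. Replace the diameter of each $B^{2\delta}$ by $\tau_B$. By the Schoenflies theorem, this change is realized by a homeomorphism supported in these discs. We obtain a new tiling of the plane by topological discs $\widetilde\Delta_f\subset U_f^{2\delta}$.

Fix $f$, and write $C=\partial\widetilde\Delta_f$ and $g=g_f$.

*Step 3: The map $g$ cannot shift the crossing strands.* Choose $t\in(4\delta,5\delta)$ such that the circles $\partial B^t$ of this cell are transverse to $\partial T$ and avoid its vertices. The set $A=G_f^t$ is a closed annulus. The curves $C$ and $g(C)$ lie in its interior and are homotopic there along straight segments. So both go once around $A$, in the same direction.

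By (2), $\partial T\cap A$ lies in the discs $B^t$. In each of them it consists of disjoint closed curves and crosscuts, and the crosscuts end on $\partial A$.

Let $a',b'$ be the points where the seam meets $\partial B^t$. The regions of $B^t\setminus\partial T$ form a tree under adjacency. So the least number of crossings on a path from $a'$ to $b'$ equals the number of crosscuts that separate these points. By (2), the segments $[a',a]$ and $[b,b']$ miss $\partial T$, so this number is $\kappa_T(B,t)=m_B$. Call the separating crosscuts $\gamma_1,\dots,\gamma_{m_B}$, in their order from $a'$ to $b'$. These are exactly the crosscuts in $B^t$ that join the two boundary curves of $A$.

Both $\tau_B$ and $g(\tau_B)$ lie in $B^{3\delta}$. By (4), $g$ matches their intersections with $\partial T$, so each has at most $m_B$ of them. By (2), both arcs extend to paths from $a'$ to $b'$ in $B^t$ with no further crossings. Each must therefore meet $\gamma_1,\dots,\gamma_{m_B}$ exactly once, in this order, and meet nothing else of $\partial T$. Writing $x_j$ for the point of $C\cap\gamma_j$, we get

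$$g(x_j)\in\gamma_j. \tag{5}$$

The remaining parts of $C$ and $g(C)$ are within $\delta$ of neck points, so they miss $\partial T$.

*Step 4: The map $g$ cannot move a small curve across the seam.* Let $\sigma$ be a closed curve of $\partial T$ in some $B^t$. By (4), $g$ carries $T$ to $T$ on $B^t$, with displacement at most $12r$. So $g(\sigma)$ is a boundary curve of $T$, and both curves have diameter less than $w$. Since $T$ has no twins, $g(\sigma)=\sigma$. The map $g$ sends the inside of $C$ onto the inside of $g(C)$. Hence

$$\sigma\text{ is inside }C\iff\sigma\text{ is inside }g(C). \tag{6}$$

*Step 5: Assembling the homeomorphism.* Let $C_0$ be the inner boundary of $A$. Let $E$ be the annulus between $C_0$ and $C$, and let $E'$ be the annulus between $C_0$ and $g(C)$. By Steps 3 and 4, $\partial T$ meets each of $E$ and $E'$ in:

- an initial piece of each $\gamma_j$, taken over all the beads of the cell;
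- the crosscuts with both ends on $C_0$, which are the same for both annuli;
- some closed curves, which are the same for both annuli by (6).

We construct a homeomorphism $u:\widetilde\Delta_f\to g(\widetilde\Delta_f)$. Let it be the identity on the disc bounded by $C_0$, on the discs cut off by the crosscuts of the second kind, and on the discs bounded by the closed curves. Let it equal $g$ on $C$. Using (5), let it map the piece of $\gamma_j$ from $C_0$ to $x_j$ onto the piece from $C_0$ to $g(x_j)$.

Cut $A$ into sectors along the $\gamma_j$; if there are none, $A$ is the only sector. Each sector contains one remaining region of $E$ and one of $E'$. These are connected planar surfaces, and $u$ is already defined between their boundaries. It respects the orientations, because $C$ and $g(C)$ go around $A$ in the same direction. So it extends over these regions.

The interiors of two corresponding regions miss $\partial T$, and the two regions border a common arc of $C_0$. They are therefore both foreground or both background for $T$. By (4), and because $u$ is the identity inside $C_0$, the map $u$ carries $F'$ to $F'$.

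It follows that $u^{-1}g$ is a homeomorphism of $\widetilde\Delta_f$ that carries $T$ to $F'$ and is the identity on $C$. These homeomorphisms, one for each cell, combine into a homeomorphism $\psi'$ of the plane with $\psi'(T)=F'$. Then $\psi=k^{-1}\psi'$ carries $T$ to $F$. Each $\widetilde\Delta_f$ has diameter less than $1.6w$, so $\psi$ has displacement at most $2w$. □

## 6. Conclusions and Future Work

For sparse planar polygonal masks without twins, a fair local vote can recover the exact topology from masks that are only locally and approximately correct. With three or more masks, the window it needs has the order of the sparsity scale $w$. It does not depend on the size of the image or on the thickness of the object. If either hypothesis is removed, or if the plane is replaced by space, no fair rule of finite radius has this guarantee.

Several questions remain. Our constants are far from practical, and we have not given an efficient algorithm for the choices in Section 2.4. It would be useful to have a fast version whose output lies on the original pixel grid. Also, the example in Section 4 uses a long chain of twins, while Theorem 1 excludes even one pair. We do not know whether it is enough to exclude long chains.
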